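\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ul}{\underline}
\DeclareMathOperator{\sign}{sign}

\title{\bf Varying Coefficient Linear Discriminant Analysis\\
When Only the Decision Boundary Is Smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
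In dynamic linear discriminant analysis, the class means and the covariance
matrix depend on an exposure variable. Existing guarantees require smooth means
and a smooth discriminant vector. We show that smoothness of the Bayes
hyperplane alone is enough. We determine the minimax excess misclassification
risk, up to constants, as a function of the dimension, the sparsity, the
smoothness $d$ of the hyperplane and the H\"older regularity of all remaining
parameters. If these parameters are merely bounded and measurable, least squares
and logistic regression can target the wrong hyperplane, yet the optimal rule
loses only the square root of a logarithm in effective sample size. This loss is
unavoidable: in fixed dimension the minimax rate is
$(\sqrt{\log n}/n)^{2d/(2d+1)}$. Any positive H\"older exponent, however small,
removes the loss. The rates are attained in polynomial time by a thresholded
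gradient method built on Hermite functions, whose tuning parameters can be
chosen from the data.
\end{abstract}

\section{Introduction}
Linear discriminant analysis (LDA) predicts a label $Y\in\{-1,1\}$ from a vector
$X\in\R^p$ whose law given $Y=y$ is $\mathcal N(\mu_y,\Sigma)$. For equally
likely classes, the Bayes rule is
\begin{equation}\label{bayes}
\sign\{\beta^\top(X-\mu)\},\qquad \beta=\Sigma^{-1}\delta,\quad
\delta=\mu_1-\mu_{-1},\quad \mu=(\mu_1+\mu_{-1})/2 .
\end{equation}
The plug-in version of \eqref{bayes} breaks down when $p$ is much larger than the
sample size $n$ \citep{BL04}. If $\beta$ has $s$ nonzero entries, it can be
estimated directly \citep{CL11,MZY12}, and for bounded separation the optimal
excess risk is of order $s\log p/n$ \citep{CZ19}.

Dynamic LDA accommodates heterogeneous populations by letting all parameters
depend on an exposure $U$, such as the age of a patient. \citet{JCL20} smooth the
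means and the covariance matrix by kernels and assume that both are twice
differentiable. \citet{BL22} regress the label on the centered features, with
spline coefficients. They obtain an excess risk of order
$s^{(2d+2)/(2d+1)}(\log p/n)^{2d/(2d+1)}$ when the entries of $\mu_{\pm1}(u)$ and
$\beta(u)$ have H\"older smoothness $d$. A notable feature of their result is
that $\Sigma(u)$ itself is not assumed to be smooth.

This raises the question of how much of the model has to be smooth. The Bayes
rule depends only on the hyperplane $\{x:\beta(u)^\top(x-\mu(u))=0\}$. The
positions of the two classes, their covariance matrix and the length of
$\beta(u)$ are otherwise nuisance parameters. Suppose that the hyperplane moves
smoothly while the nuisance parameters are rough, possibly changing from one
individual to the next. Can the hyperplane still be learned, and at what rate?
In related problems, rough nuisance functions cost a power of $n$; examples are
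variance functions \citep{WBCL08} and conditional treatment effects
\citep{KBRW24}.

We answer this question with matching upper and lower bounds. Let the unit
normal of the hyperplane be $s$-sparse and $d$-smooth with radius $H$, and let
the nuisance parameters have modulus of continuity of order
$|u-u'|+\omega|u-u'|^\alpha$. The choice $\alpha=0$, $\omega=1$ imposes no
continuity at all. Put
\begin{equation}\label{rate}
r(m)=\frac{s\log(ep/s)}{m}+H^{\frac{2}{2d+1}}\Big(\frac sm\Big)^{\frac{2d}{2d+1}},
\qquad
\kappa=1+\frac{\log\{1/r(n)\}}{\log(en^\alpha/\omega)},
\end{equation}
with $\kappa=1$ if $\omega=0$. Our main result is that, whenever $r(n)\le1$,
\[
\text{the minimax excess risk is of order}\quad r_*:=r\big(n/\sqrt\kappa\big).
\]
Thus heterogeneity divides the sample size by $\sqrt\kappa$. This factor is
bounded for each fixed $\alpha>0$, and it is at most $\sqrt{1+\log n}$ even when
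every observation has its own means and covariance matrix. The rate is attained
in polynomial time, without a warm start.

The closest earlier work on learning a hyperplane without a model for the
log-odds is the literature on maximum score estimation \citep{Man75}. Minimizing
the empirical misclassification rate gives the cube-root rate
\citep{KP90,MBR21}, that is, an excess risk of order $n^{-2/3}$ in fixed
dimension. Root-$n$ estimation is impossible under the median restriction of
that literature \citep{Cha86}, but smoothing the loss improves on the cube root
\citep{Hor92}. For a static sparse hyperplane and $\gamma$-smooth densities,
\citet{FNZ22} obtain the nearly minimax squared error
$(s\log p/n)^{2\gamma/(2\gamma+1)}$, assuming that one coefficient is known and
that the smoothed loss is restricted strongly convex on a given set. These
results do not determine the rate in the Gaussian model. In particular, a lower
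bound there must be built from Gaussian pairs that \emph{all} have the prescribed
Bayes hyperplane.

Several of our tools have precedents. The rate $\sqrt{\log n}/n$ is known for
estimating a normal mixture density \citep{Kim14}, and Hermite expansions have
been used for that purpose \citep{BCG19}. Our estimating functions are close in
spirit to scores that are orthogonal to high order \citep{WL96,MSZ18,BJW24}; here
the order has to grow with $n$. The sign of the gradient of a nonconvex
classification loss is exploited as in \citet{DKTZ20}, and the thresholding step
follows \citet{JTK14}.

Section \ref{sec:method} describes the model and the classifier. Section
\ref{sec:theory} states the upper and lower bounds, Section \ref{sec:ext} treats
unknown regularity, and Section \ref{sec:disc} discusses limitations. All proofs
are in the appendices.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the
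Frobenius norm, and $\|f\|_{L_2}^2=\int_0^1\|f(u)\|^2du$. For a matrix or column
vector $D$, $\|D\|_{(m)}$ is the largest Frobenius norm of a submatrix formed by
at most $m$ rows. The operator $\mathcal T_m$ keeps $m$ rows of largest norm (all
rows if there are fewer) and sets the others to zero. We put
$\bar x=(1,x^\top)^\top$, and $\ul\theta\in\R^p$ denotes $\theta\in\R^{p+1}$
without its first entry, the intercept. The standard normal density on $\R^m$ is
$\phi_m$, with $\phi=\phi_1$ and distribution function $\Phi$. The constants
$c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on
the numbers $M\ge2$ and $d\ge1$ of Section \ref{sec:theory}.

\section{Varying coefficient LDA via Hermite approximation}\label{sec:method}
Each individual has a \emph{state} $(U,\Xi)$. The exposure $U\in[0,1]$ is
observed and $\Xi$ is not. The label $Y$ is uniform on $\{-1,1\}$ and independent
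of the state, and
\[
X\mid Y=y,\ U=u,\ \Xi=\xi\ \sim\ \mathcal N\big(\mu_y(u,\xi),\Sigma(u,\xi)\big)
\]
for measurable $\mu_y$ and $\Sigma$. The usual dynamic model corresponds to
constant $\Xi$. Define $\delta,\mu,\beta$ in each state by \eqref{bayes}. We assume
that the hyperplane is determined by the exposure: for some unit vectors
$w(u)\in\R^{p+1}$,
\begin{equation}\label{boundary}
(-\beta^\top\mu,\ \beta^\top)^\top\ \text{ in state $(u,\xi)$ is a positive
multiple of } w(u).
\end{equation}
The Bayes rule is then $\psi^*(x,u)=\sign\{w(u)^\top\bar x\}$. We observe $n$
independent copies of $(X,U,Y)$ and evaluate a rule $\psi$ by
\[
\cE(\psi)=\Prob\{\psi(X,U)\ne Y\}-\Prob\{\psi^*(X,U)\ne Y\}.
\]

\begin{example}\label{ex}
Let $p=2$, let $\Xi$ be uniform on $\{-1,1\}$, and let
$YX=(S,\ \Xi S/2+Z)^\top$. Here $S\mid\Xi\sim\mathcal N(1,1+\Xi/2)$,
$Z\sim\mathcal N(0,1)$, and $(\Xi,S)$, $Z$, $Y$, $U$ are independent. The
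log-likelihood ratio in state $\xi$ is $2x_1/(1+\xi/2)$, so
$\psi^*=\sign(x_1)$. However, the population least squares direction is
\[
(\E XX^\top)^{-1}\E(YX)=
\begin{pmatrix}2&1/4\\1/4&3/2\end{pmatrix}^{-1}\binom10\ \propto\ \binom6{-1},
\]
and the pooled Fisher direction is the same. Logistic regression also fails. If
its population slope were $(b,0)^\top$, the two score equations would give
$\E\{S/(1+e^{bS})\mid\Xi=\xi\}=0$, and hence $b=2/(1+\xi/2)$, for both values of
$\xi$. Local averaging produces the same mixture in the limit when $\Xi$ is
replaced by an ever more rapidly alternating function of $U$.
\end{example}

\subsection{Approximation of the gradient of the risk}
The losses in Example \ref{ex} fail because their optimal scale varies with the
state. The misclassification risk has no scale, so we work with it directly. Fix
a state and a vector $\theta$ with $\ul\theta\neq0$. Given $Y=y$, the score
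$T=\theta^\top\bar X$ is normal with mean $\nu_y=\theta^\top\bar\mu_y$ and variance
$\sigma^2=\ul\theta^\top\Sigma\ul\theta$. Let $f_y$ be its density. The risk of
$\sign(T)$ in this state and its negative gradient are
\begin{equation}\label{grad}
R(\theta)=\frac12\sum_{y=\pm1}\Phi\Big(-\frac{y\nu_y}{\sigma}\Big),\qquad
g(\theta)=-\nabla R(\theta)=\frac12\sum_{y=\pm1}y f_y(0)\,\E[\bar X\mid T=0,Y=y].
\end{equation}
To estimate $g$, we replace evaluation at $T=0$ by a kernel. Let
$\cH_0,\cH_1,\dots$ be the Hermite functions, the orthonormal basis of $L_2(\R)$
defined by
\begin{equation}\label{gen}
\sum_{j\ge0}\cH_j(z)\frac{t^j}{\sqrt{j!}}
=\pi^{-1/4}\exp\Big(-\frac{z^2}2+\sqrt2\,zt-\frac{t^2}2\Big).
\end{equation}
For an order $k\ge1$, a center $b$ and a scale $\varsigma>0$, put
\[
K_{k,b,\varsigma}(t)=\frac1\varsigma\sum_{j=0}^k
\cH_j\Big(-\frac b\varsigma\Big)\cH_j\Big(\frac{t-b}\varsigma\Big).
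\]
Given guesses $(b_y,\varsigma_y)$ of $(\nu_y,\sigma)$, our estimate of $g(\theta)$
from one observation is
\begin{equation}\label{G}
G=Y\,K_{k,b_Y,\varsigma_Y}(\theta^\top\bar X)\,\bar X .
\end{equation}

\subsection{Data-driven discriminant procedure}\label{sec:proc}
Split the sample into four parts of size $n_1=\lfloor n/4\rfloor$. The fourth is
used only in Section \ref{sec:ext}. Below, $c_0$ and $\eta$ are small positive
constants depending on $M$ and $d$.

\paragraph{Normalization.}
Divide $[0,1]$ into $J=\lceil8M^5\rceil$ equal intervals $I_l$. Let $\bar s$ be
the largest integer in $[1,p]$ with $\bar s\log(ep/\bar s)\le c_0n$. From the
first part of the sample, compute
\[
\tilde a_l=\frac J{n_1}\sum_iY_iX_i\mathbf 1\{U_i\in I_l\},\qquad
a_l\in\arg\min_{\|a\|\le M^2}\|a-\tilde a_l\|_{(\bar s)} .
\]
For $u\in I_l$, let $\Pi_u$ be the Euclidean projection onto
$\cK(u)=\cK_{a_l}$, where
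\[
\cK_a=\{\theta\in\R^{p+1}: a^\top\ul\theta=1,\ \|\theta\|\le16M^5\}.
\]

\paragraph{Iteration.}
The tuning parameters are a working sparsity $s'$, an order $k$, and a number of
intervals $L$ that is a multiple of $J$. Let $B(u)$ be the vector of piecewise
Legendre polynomials of degree less than $d$ on $L$ equal intervals, orthonormal
in $L_2[0,1]$. It satisfies $\|B(u)\|^2\lesssim L$. Put $N=\lceil\log^2n\rceil$
and $A=32M^6$. Take disjoint pilot batches $\mathcal P_1,\dots,\mathcal P_N$ of
size $\lfloor n_1/N\rfloor$ from the second part. From the third, take disjoint
batches $\mathcal G_1,\dots,\mathcal G_N$ of sizes
$m_t=\lfloor n_1/\{2(N-t+1)^2\}\rfloor$. Starting from $\theta^0(u)=\Pi_u(0)$, do
the following for $t=1,\dots,N$.
\begin{enumerate}
\item Let $b_y(u)$ and $\varsigma_y(u)$ be the empirical mean and standard
deviation of
\[
\{\theta^{t-1}(u)^\top\bar X_i:\ i\in\mathcal P_t,\ Y_i=y,\ |U_i-u|\le n^{-1/2}\},
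\]
clipped to $[-A,A]$ and $[1/A,A]$. If there are no such points, use $0$ and $1$.
\item For $i\in\mathcal G_t$, compute $G_i$ from \eqref{G} with
$\theta=\theta^{t-1}(U_i)$, $b_y=b_y(U_i)$ and $\varsigma_y=\varsigma_y(U_i)$.
\item Set
\[
Z_t=\int_0^1\theta^{t-1}(u)B(u)^\top du+\frac\eta{m_t}\sum_{i\in\mathcal G_t}G_iB(U_i)^\top,
\qquad \theta^t(u)=\Pi_u\{\mathcal T_{s'}(Z_t)B(u)\}.
\]
\end{enumerate}
The classifier is $\widehat\psi(x,u)=\sign\{\theta^N(u)^\top\bar x\}$. If a step is
undefined, for example because some $\cK(u)$ is empty, we return a constant rule.

The projections have closed forms, and step 1 is needed only at the points $U_i$.
The $J$ convex programs and the one-dimensional integrals may be computed with
error $1/n$ without affecting the bounds below. The number of arithmetic
operations is therefore polynomial in $n,p,k$ and $L$.

\section{Theoretical results}\label{sec:theory}
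Fix $M\ge2$ and $d\ge1$. The integers $2\le s\le p$ and the numbers
$H,\alpha,\omega\in[0,1]$ are arbitrary and may depend on $n$. Let
$\mathcal F=\mathcal F(p,s,H,\alpha,\omega)$ be the class of models that satisfy
the following conditions.
\begin{itemize}
\item[(C1)] $U$ has a density $h$ with values in $[1/M,M]$. In every state, the
eigenvalues of $\Sigma$ lie in $[1/M,M]$, $\|\mu_{\pm1}\|\le M$ and
$\|\delta\|\ge1/M$.
\item[(C2)] Relation \eqref{boundary} holds, and at most $s$ coordinates of
$\ul w(\cdot)$ are not identically zero.
\item[(C3)] $\|w^{(j)}(u)-w^{(j)}(u')\|\le H|u-u'|^{\min(1,d-j)}$ for all $u,u'$
and all integers $0\le j<d$.
\item[(C4)] With the convention $0^0=1$, each $F\in\{\mu_1,\mu_{-1},\Sigma\}$
satisfies
\[
\|F(u,\xi)-F(u',\xi')\|\le2M\big(|u-u'|+\omega|u-u'|^\alpha\big).
\]
\end{itemize}
Condition (C1) keeps the Mahalanobis distance away from zero and infinity.
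Conditions (C2) and (C3) concern the hyperplane only. The low-dimensional case is
$s=p$, and a static hyperplane is $H=0$. Condition (C4) measures the regularity
of everything else. For $\alpha=0$ and $\omega=1$ it follows from (C1), so it is
no restriction.

\subsection{Upper bound}
The first proposition shows that, although $R$ need not be convex, its negative
gradient points towards the Bayes vector everywhere on $\cK_a$. The inequalities
survive averaging over states that share this vector.

\begin{proposition}\label{prop:geo}
Fix a state satisfying (C1) and a vector $a$ with $\|a\|\le M^2$. Suppose that
$\cK_a$ contains a positive multiple $\theta^*$ of
$(-\beta^\top\mu,\beta^\top)^\top$. Then, for all $\theta\in\cK_a$,
\[
g(\theta)^\top(\theta^*-\theta)\gtrsim\|\theta-\theta^*\|^2,\qquad
\|g(\theta)\|\lesssim\|\theta-\theta^*\|,\qquad
R(\theta)-R(\theta^*)\asymp\|\theta-\theta^*\|^2 .
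\]
\end{proposition}

The second shows that the bias of $G$ decays geometrically in $k$ however poor
the guesses are, and faster when they are good. Its variance grows only like
$\sqrt k$.

\begin{proposition}\label{prop:ker}
Fix a state satisfying (C1), $\|a\|\le M^2$ and $\theta\in\cK_a$. Let $|b_y|\le A$,
$\varsigma_y\in[1/A,A]$, and let $\epsilon>0$ satisfy
$|b_y-\nu_y|+|\varsigma_y^2-\sigma^2|\le\epsilon$ for $y=\pm1$. Then
\[
\|\E G-g(\theta)\|\lesssim\min(e^{-1},\epsilon)^{ck},\qquad
\E|v^\top G|^m\le m!\,C^mk^{(m-1)/2}\|v\|^m
\]
for all $v\in\R^{p+1}$ and all integers $m\ge2$.
\end{proposition}

These propositions are proved in Appendices \ref{pf:geo} and \ref{pf:ker}. They
lead to the following theorem, proved in Appendix \ref{pf:upper}. Recall
$r_*=r(n/\sqrt\kappa)$ from \eqref{rate}.

\begin{theorem}\label{thm:upper}
There are constants $c_0,\eta,C_1$, depending only on $M$ and $d$, with the
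following property. Suppose $r(n)\le1$ and put $L_0=1+(H^2/r_*)^{1/(2d)}$. If
\[
C_1s\le s'\le2C_1s,\qquad C_1\kappa\le k\le2C_1\kappa,\qquad L_0\le L/J\le2L_0,
\]
then $\sup_{\mathcal F}\E\,\cE(\widehat\psi)\lesssim r_*$.
\end{theorem}

\subsection{Lower bound and the minimax rate}
The next theorem, proved in Appendix \ref{pf:lower}, shows that no classifier
does better.

\begin{theorem}\label{thm:lower}
If $r(n)\le1$, then
$\inf_{\widetilde\psi}\sup_{\mathcal F}\E\,\cE(\widetilde\psi)\gtrsim r_*$, where
the infimum is over all data-dependent rules, linear or not. The bound already
holds for models with uniform $U$, no latent variable and $\mu_{-1}=-\mu_1$.
\end{theorem}

\begin{corollary}\label{cor}
If $r(n)\le1$, the minimax excess risk over $\mathcal F$ is of order
$r(n/\sqrt\kappa)$, uniformly in $n,p,s,H,\alpha$ and $\omega$. In particular:
\begin{itemize}
\item[(i)] Under (C1)--(C3) alone, $\kappa=\log\{e/r(n)\}$. For fixed $p$ and
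$H>0$, the minimax rate is $(\sqrt{\log n}/n)^{2d/(2d+1)}$.
\item[(ii)] Under (C1)--(C3) alone and for a static hyperplane, it is
\[
\frac{s\log(ep/s)}n\sqrt{\log\frac{en}{s\log(ep/s)}} .
\]
\item[(iii)] If $\alpha>0$, then $\kappa\le1+1/\alpha$. For each fixed $\alpha>0$
the minimax rate is $r(n)$, the same as for Lipschitz nuisance parameters.
\end{itemize}
\end{corollary}

\begin{remark}
The lower bound rests on a cancellation. Tilting the hyperplane changes the
density of the data to first order. We offset this change by small,
state-dependent changes in the regression of the other features on the Bayes
score. Such changes leave the hyperplane where it is, but their effect vanishes
on it, so the cancellation cannot be complete. A Chebyshev construction
concentrates what remains in a slab of width $\kappa^{-1/2}$ around the
hyperplane. In effect, only $n/\sqrt\kappa$ observations are informative.
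\end{remark}

\section{Extension to unknown sparsity and regularity}\label{sec:ext}
The tuning in Theorem \ref{thm:upper} depends on unknown quantities. We select it
by validation with a Hermite loss. Assume that $M$ and an upper bound $\bar d$
for $d$ are known, and use polynomials of degree less than $\bar d$. Run the
procedure for all triples $(s',k,L/J)$ of powers of two in $[1,n^2]$. Among the
resulting functions $\theta^N$, choose one that minimizes the average of
\begin{equation}\label{loss}
\ell(\theta)=-Y\int_0^{\theta(U)^\top\bar X}K_{k_0,0,1}(t)\,dt,
\qquad k_0=\lceil C_2\log n\rceil,
\end{equation}
over the fourth part of the sample. Here $C_2$ is a large constant. Call the
resulting polynomial-time classifier $\widehat\psi_{\rm ad}$.

\begin{theorem}\label{thm:adapt}
For $n\ge3$, $d\in[1,\bar d]$ and all $p,s,H,\alpha,\omega$ with $r(n)\le1$,
\[
\sup_{\mathcal F}\E\,\cE(\widehat\psi_{\rm ad})\le
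C(M,\bar d)\Big(r_*+\frac{\sqrt{\log n}\,\log\log n}{n}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{pf:adapt}. The second term is $O(r_*)$ if $p\ge n$
or $H\ge n^{-1/4}$. In these cases one classifier is rate optimal for every
sparsity level, every $d\le\bar d$ and every degree of heterogeneity.

\section{Discussion}\label{sec:disc}
In dynamic LDA, the polynomial part of the optimal rate is determined by the
Bayes hyperplane alone. The regularity of the means and of the covariance matrix
enters only through the factor $\sqrt\kappa$, even when it is too low for these
parameters to be estimated consistently.

Our results assume equal priors, a scalar exposure, and separation bounded above
and below. We bound the means and the derivatives of $w$ in Euclidean norm,
whereas \citet{BL22} use entrywise bounds, so the two model classes are not nested
when the dimension grows. The constants and the sample splitting were chosen for
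the proofs, and we have not studied the procedure numerically. The dependence of
the minimax risk on a growing Mahalanobis distance remains open.

\appendix
\section{Preliminaries}
\subsection{Hermite functions}
Besides \eqref{gen}, we use two classical identities: the equation
$-\cH_j''+z^2\cH_j=(2j+1)\cH_j$, and the Christoffel--Darboux formula
\begin{equation}\label{CD}
(z-z_0)\sum_{j=0}^k\cH_j(z_0)\cH_j(z)=
\sqrt{\tfrac{k+1}2}\,\{\cH_{k+1}(z)\cH_k(z_0)-\cH_k(z)\cH_{k+1}(z_0)\}.
\end{equation}
Let $f$ be in the span of $\cH_0,\dots,\cH_k$ with $\int f^2=1$. The differential
equation gives $\int f'^2\le2k+1$, so $f(z)^2\le\int|ff'|\le\sqrt{2k+1}$.
Maximizing over $f$ yields
\begin{equation}\label{sup}
\sup_z\sum_{j=0}^k\cH_j(z)^2\le\sqrt{2k+1}.
\end{equation}

\subsection{Concentration and thresholding}
\begin{lemma}[Bernstein's inequality; \citealp{BLM13}, Theorem 2.10]\label{bern}
Let $W_1,\dots,W_m$ be i.i.d.\ with $\E|W_1|^j\le j!\,Vb^{j-2}$ for all integers
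$j\ge2$. Then, for $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\frac1m\sum_iW_i-\E W_1\Big|\le2\sqrt{Vx/m}+bx/m .
\]
\end{lemma}

The next lemma is a row-wise form of an argument of \citet{JTK14}.

\begin{lemma}\label{thr}
Let $\Gamma$ have at most $s_1\le s'$ nonzero rows and let $Z=\Gamma+D+E$. Then
\[
\|\mathcal T_{s'}(Z)-\Gamma\|_F\le\big(1+\sqrt{s_1/s'}\big)\big(\|D\|_F+\|E\|_{(2s')}\big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal S$ consist of the retained rows and the nonzero rows of $\Gamma$, and
let $Z_{\mathcal S}$ be $Z$ with all other rows set to zero. Then
$\|Z_{\mathcal S}-\Gamma\|_F\le\|D\|_F+\|E\|_{(2s')}$. Put
$j=|\mathcal S|-s'\le s_1$. If $j\le0$, then $\mathcal T_{s'}(Z)=Z_{\mathcal S}$.
Otherwise $\|\mathcal T_{s'}(Z)-Z_{\mathcal S}\|_F^2$ is the sum of the $j$ smallest
squared row norms of $Z$ within $\mathcal S$, while
$\|Z_{\mathcal S}-\Gamma\|_F^2$ is at least the sum of the $j+s'-s_1$ smallest. The
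first quantity is thus at most $j/(j+s'-s_1)\le s_1/s'$ times the second.
\end{proof}

\section{Proofs of main results}
If $\|a\|\le M^2$ and $\theta\in\cK_a$, then $\|\ul\theta\|\ge M^{-2}$. Under (C1)
this gives $|\nu_y|\le A$, $\sigma\in[1/A,A]$ and $f_y(0)\asymp1$. Also
$M^{-2}\le\|\beta\|\le2M^2$. We use these bounds throughout.

\subsection{Proof of Proposition \ref{prop:geo}}\label{pf:geo}
By \eqref{grad}, the Hessian of $R$ has spectral norm $O(1)$ on the convex set
$\cK_a$. Since $\theta^*$ is a global minimizer of $R$, we have $g(\theta^*)=0$.
This proves the second assertion.

For the first, \eqref{grad} shows that $g(\theta)^\top\theta=0$. The class
densities satisfy $p_{-1}(x)=p_1(x)\exp(-\lambda\theta^{*\top}\bar x)$ with
$\lambda\asymp1$. Writing \eqref{grad} as a surface integral, we get
\[
g(\theta)^\top\theta^*=\frac1{2\|\ul\theta\|}\int_{\theta^\top\bar x=0}
\theta^{*\top}\bar x\,\{p_1(x)-p_{-1}(x)\}\,dx
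=\frac{f_1(0)}2\,\E\big[W(1-e^{-\lambda W})\big],
\]
where $W$ has the law of $\theta^{*\top}\bar X$ given $T=0$ and $Y=1$.

Write $\theta^*=t\theta+v$ with $t=\ul\theta^{*\top}\Sigma\ul\theta/\sigma^2$. Then
$\|v\|\lesssim1$ and $\ul v^\top\Sigma\ul\theta=0$, so $v^\top\bar X$ is independent
of $T$ given $Y=1$. Hence $W\sim\mathcal N(v^\top\bar\mu_1,\ul v^\top\Sigma\ul v)$,
and $\E W^2\asymp\|v\|^2$ because $\|\mu_1\|\le M$. We have
$x(1-e^{-\lambda x})\gtrsim\min(x^2,1)$ for all real $x$. The Paley--Zygmund
inequality gives $\Prob(W^2\ge\E W^2/2)\ge1/12$. Therefore
$g(\theta)^\top\theta^*\gtrsim\|v\|^2$. Finally, the constraint defining $\cK_a$
gives $1=t+a^\top\ul v$, so that
$\|\theta^*-\theta\|\le|t-1|\,\|\theta\|+\|v\|\lesssim\|v\|$.

The third assertion follows from the first two by integrating $g$ along the
segment from $\theta^*$ to $\theta$. \qed

\subsection{Proof of Proposition \ref{prop:ker}}\label{pf:ker}
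Condition on $Y=y$ and drop the index $y$. Put $K=K_{k,b,\varsigma}$,
$z_0=-b/\varsigma$ and $Z=(T-b)/\varsigma\sim\mathcal N(z_1,\upsilon)$. The numbers
$\gamma_j=\E\cH_j(Z)$ are the Hermite coefficients of the density of $Z$.

\paragraph{Step 1. Decay of the coefficients.}
Taking expectations in \eqref{gen} gives, for complex $t$,
\[
\sum_j\gamma_j\frac{t^j}{\sqrt{j!}}=\frac{\pi^{-1/4}}{\sqrt{1+\upsilon}}
\exp\Big\{-\frac{z_1^2}{2(1+\upsilon)}+\frac{\sqrt2\,z_1t}{1+\upsilon}
+\frac{\upsilon-1}{\upsilon+1}\cdot\frac{t^2}2\Big\}.
\]
Put $\bar\epsilon=\min(e^{-1},\epsilon)$ and $q=|\upsilon-1|/(\upsilon+1)$. Then
$|z_1|\lesssim\bar\epsilon$ and $q\le\min(q_0,C\bar\epsilon)$, where
$q_0=(A^4-1)/(A^4+1)<1$. So for a small enough constant $c_1\in(0,1)$, the number
$\rho=\bar\epsilon^{\,c_1}\le e^{-c_1}$ satisfies $q\le\rho^2$ and
$|z_1|\lesssim\rho$. Cauchy's estimate on $|t|=\sqrt j/\rho$ and Stirling's formula
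give, for $j\ge1$,
\[
|\gamma_j|\le\sqrt{j!}\,j^{-j/2}\rho^je^{C\sqrt j+j/2}\lesssim j^{1/4}e^{C\sqrt j}\rho^j .
\]
It follows that $\sum_{j\ge k}j|\gamma_j|\lesssim\rho^{k/2}$.

\paragraph{Step 2. Bias.}
By Step 1 and \eqref{sup}, the Hermite series of the density of $Z$ converges
uniformly. Hence
$f(0)-\E K(T)=\varsigma^{-1}\sum_{j>k}\gamma_j\cH_j(z_0)$. Since
$T=\varsigma(Z-z_0)$, formula \eqref{CD} gives
\[
\E[TK(T)]=\sqrt{(k+1)/2}\,\{\gamma_{k+1}\cH_k(z_0)-\gamma_k\cH_{k+1}(z_0)\}.
\]
Both quantities are $O(\rho^{k/2})$. By normality, $\E[\bar X\mid T]=v_0+v_1T$ with
$v_1=(0,\ul\theta^\top\Sigma)^\top/\sigma^2$ and $v_0=\bar\mu_y-\nu v_1$, and both
vectors have norm $O(1)$. Thus
\[
\|\E[K(T)\bar X]-f(0)v_0\|\lesssim\rho^{k/2}.
\]
Multiplying by $y/2$, summing over $y$ and comparing with \eqref{grad} proves the
bias bound.

\paragraph{Step 3. Moments.}
By \eqref{sup}, both $\sup|K|$ and $\int K^2$ are $O(\sqrt k)$, so
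$\int|K|^m\le C^mk^{(m-1)/2}$. Given $T=t$, the variable $v^\top\bar X$ is normal
with mean $O\{\|v\|(1+|t|)\}$ and variance $O(\|v\|^2)$. Therefore
$f(t)\,\E[|v^\top\bar X|^m\mid T=t]\le(C\sqrt m\,\|v\|)^m$ for all $t$. Multiplying
by $|K(t)|^m$ and integrating completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}
Since $1\le\kappa\le1+\log\{1/r(n)\}\le1/r(n)$, we have
\begin{equation}\label{rstar}
1/n\le r(n)\le r_*\le\sqrt\kappa\,r(n)\le\sqrt{r(n)}\le1 .
\end{equation}
As $\cE\le1$, we may assume $r(n)\le c_0$. Then $s\le\bar s$ and $n\ge1/c_0$. For
small $c_0$, all batches are nonempty and $m_t\gtrsim n/(N-t+1)^2$.

\paragraph{Step 1. The normalization.}
Let $\bar a_l=\E\tilde a_l=(J/2)\E[\delta(U,\Xi)\mathbf 1\{U\in I_l\}]$, which has norm
at most $M^2$. In every state,
\[
\ul w^\top\delta=\frac{\beta^\top\Sigma\beta}{\{(\beta^\top\mu)^2+\|\beta\|^2\}^{1/2}}
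\ge\frac{\|\beta\|}{2M^2}\ge\frac1{2M^4}.
\]
The function $w$ is $1$-Lipschitz and $\|\delta\|/J\le1/(4M^4)$. Hence
$\bar a_l^\top\ul w(u)\ge1/(8M^5)$ for $u\in I_l$.

For a unit vector $v$, the variable $v^\top(\tilde a_l-\bar a_l)$ is sub-Gaussian
with variance proxy $O(1/n)$. The union of $1/2$-nets of the unit spheres on all
supports of size $\bar s$ has at most $(5ep/\bar s)^{\bar s}\le e^{3c_0n}$ points.
For small $c_0$, the event
\[
\mathcal A=\Big\{\max_l\|\tilde a_l-\bar a_l\|_{(\bar s)}\le1/(32M^5)\Big\}
\]
therefore fails with probability at most $Ce^{-cn}\lesssim r_*$. From now on we
condition on the first part of the sample and assume $\mathcal A$.

By the definition of $a_l$, we have $\|a_l-\bar a_l\|_{(\bar s)}\le1/(16M^5)$, and so
$a_l^\top\ul w(u)\ge1/(16M^5)$ on $I_l$. Consequently
\[
\theta^*(u):=w(u)/\{a_l^\top\ul w(u)\}\in\cK(u),\qquad u\in I_l .
\]
By the product and chain rules, $\theta^*$ satisfies the inequalities of (C3) on
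each $I_l$, with $CH$ in place of $H$. The matrix $\Gamma^*=\int\theta^*B^\top$ has at
most $s+1$ nonzero rows, and Taylor's theorem gives
\begin{equation}\label{approx}
\|\theta^*-\Gamma^*B\|_{L_2}\lesssim HL^{-d}\le\sqrt{r_*}.
\end{equation}
For every function with $\theta(u)\in\cK(u)$, Proposition \ref{prop:geo} gives
\begin{equation}\label{equiv}
\cE\big(\sign\{\theta(u)^\top\bar x\}\big)\asymp\|\theta-\theta^*\|_{L_2}^2 .
\end{equation}

\paragraph{Step 2. The bias of an iteration.}
Let $\E_t$ denote expectation given all data outside $\mathcal G_t$. Let
$\bar g_t(u)$ be the average of $g(\theta^{t-1}(u))$ over the law of the state given
$U=u$. For $i\in\mathcal G_t$, put
$\Delta_t(u)=\E_t[G_i\mid U_i=u]-\bar g_t(u)$.

Fix $u$ and $y$, and condition on $\theta^{t-1}$, which is independent of
$\mathcal P_t$. The number of pilot points used for $b_y(u)$ is binomial with mean
at least $c\sqrt n/\log^2n$. It exceeds $n^{2/5}$ with probability $1-O(1/n)$. Given
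the pilot labels and states, the scores of these points are independent normal
variables with bounded parameters. By (C4), their first two moments differ from
those in state $(u,\xi)$ by $O(n^{-1/2}+\omega n^{-\alpha/2})$, for every $\xi$. By
Bernstein's inequality for independent sub-exponential variables, the two
empirical moments are within $n^{-1/8}$ of their conditional means with
probability $1-O(1/n)$. Clipping can only reduce the errors.

Put $\lambda_n=\min\{\log n,\log(en^\alpha/\omega)\}$, and note that
$\omega n^{-\alpha/2}\le(\omega n^{-\alpha})^{1/2}$. With probability $1-O(1/n)$,
Proposition \ref{prop:ker} thus applies in all states $(u,\xi)$ with
$\epsilon=Ce^{-\lambda_n/8}$. Since $\min(e^{-1},\epsilon)\le e^{-c\lambda_n}$, it gives
$\|\Delta_t(u)\|\lesssim e^{-ck\lambda_n}$. On the exceptional event it still gives
$\|\Delta_t(u)\|\lesssim1$. By \eqref{rate} and \eqref{rstar},
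$\kappa\lambda_n\ge\log\{1/r(n)\}$. For large $C_1$, Fubini's theorem now yields
\begin{equation}\label{bias}
\E\|\Delta_t\|_{L_2}^2\lesssim r(n)+1/n\lesssim r_* .
\end{equation}

\paragraph{Step 3. The noise of an iteration.}
Let $E_t=m_t^{-1}\sum_{i\in\mathcal G_t}\{G_iB(U_i)^\top-\E_t[G_iB(U_i)^\top]\}$. If
$\|V\|_F=1$, then $\|VB(u)\|^2\lesssim L$ and $\E\|VB(U)\|^2\le M$. Proposition
\ref{prop:ker} gives
\[
\E_t\big|G_i^\top VB(U_i)\big|^j\le j!\,C^j\sqrt k\,\big(\sqrt{kL}\big)^{j-2},\qquad j\ge2 .
\]
The norm $\|E_t\|_{(2s')}$ is at most twice the maximum of $\langle V,E_t\rangle$ over
a set of such matrices with log-cardinality $O(D)$, where $D=sL+s\log(ep/s)$.
Lemma \ref{bern}, a union bound and integration of the tail give
\[
\big(\E\|E_t\|_{(2s')}^2\big)^{1/2}\lesssim
\big(\sqrt kD/m_t\big)^{1/2}+\sqrt L\,\sqrt kD/m_t .
\]
The inequality $r_*\ge H^{2/(2d+1)}(s\sqrt\kappa/n)^{2d/(2d+1)}$ is equivalent to
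$(s\sqrt\kappa/n)(H^2/r_*)^{1/(2d)}\le r_*$. Hence $\sqrt kD/n\lesssim r_*$. Also
$Lr_*\lesssim1$, because $d\ge1$ and $H,r_*\le1$. Therefore
\begin{equation}\label{noise}
\big(\E\|E_t\|_{(2s')}^2\big)^{1/2}\lesssim(N-t+1)^2\sqrt{r_*}.
\end{equation}

\paragraph{Step 4. Contraction.}
Put $F_t=\theta^{t-1}+\eta h\bar g_t-\theta^*$. The first two inequalities of
Proposition \ref{prop:geo} hold for $\bar g_t(u)$ by averaging. For a small constant
$\eta$ there is thus a constant $\rho\in(0,1)$ such that, for all $u$,
\[
\|F_t(u)\|^2\le(1-c\eta+C\eta^2)\|\theta^{t-1}(u)-\theta^*(u)\|^2
\le\rho^4\|\theta^{t-1}(u)-\theta^*(u)\|^2 .
\]
By construction, $Z_t=\Gamma^*+\int(F_t+\eta h\Delta_t)B^\top+\eta E_t$. Take
$C_1\ge2$ so large that $\rho(1+\sqrt{2/C_1})\le1$. The projection $\Pi_u$ does not
increase the distance to $\theta^*(u)$. So Lemma \ref{thr}, Bessel's inequality and
\eqref{approx} give
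\[
\|\theta^t-\theta^*\|_{L_2}\le\rho\|\theta^{t-1}-\theta^*\|_{L_2}
+C\big(\sqrt{r_*}+\|\Delta_t\|_{L_2}+\|E_t\|_{(2s')}\big).
\]
Iterating, and using Minkowski's inequality with \eqref{bias} and \eqref{noise},
\begin{equation}\label{final}
\big(\E\|\theta^N-\theta^*\|_{L_2}^2\big)^{1/2}\lesssim
\rho^N+\sqrt{r_*}\sum_{j\ge1}j^2\rho^{j-1}\lesssim\sqrt{r_*}.
\end{equation}
The theorem follows from \eqref{equiv}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}
Let $f_0(x)=\phi(x-1)$. For $\lambda,t\in[0,1/64]$, let
\[
f_{\lambda,t}(x)=f_0(x)e^{\lambda x-tx^2}/c_{\lambda,t}
\]
be the density of $\mathcal N\big(\frac{1+\lambda}{1+2t},\frac1{1+2t}\big)$. The
normalizing constant satisfies $c_{\lambda,t}\in[1/2,2]$. For $v\in\R^{p-1}$,
$\zeta=(\lambda,t,a)$ with $a\in\R$, and $x=(x_1,x')\in\R\times\R^{p-1}$, define
\begin{equation}\label{family}
q_{v,\zeta}(x)=f_{\lambda,t}(S)\,\phi_{p-1}\big(x'-(1+a)Sv\big),\qquad S=x_1+v^\top x'.
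\end{equation}
This is a Gaussian density with mean $\frac{1+\lambda}{1+2t}b$ and covariance matrix
$\frac1{1+2t}bb^\top+VV^\top$, where
\[
b=\binom{1-(1+a)\|v\|^2}{(1+a)v},\qquad V=\binom{-v^\top}{I_{p-1}}.
\]
As functions of $(v,\lambda,t,av)$, the mean and covariance are Lipschitz near zero,
with an absolute constant. At zero they equal $(1,0,\dots,0)^\top$ and $I_p$.

We give class $y$ the density $q_{v,\zeta}(yx)$. Since
\begin{equation}\label{lr}
q_{v,\zeta}(x)/q_{v,\zeta}(-x)=e^{2(1+\lambda)S},
\end{equation}
the Bayes rule is $\sign(x_1+v^\top x')$ for every $\zeta$. The key lemma, proved in
Appendix \ref{pf:mix}, says that mixing over $\zeta$ hides most of the information
about $v$.

\begin{lemma}\label{mix}
There are absolute constants $\tau_0\in(0,1/64]$ and $C$ with the following
property. For $\tau\in[0,\tau_0]$ and $\varepsilon\in(0,\tau_0]$, there are a
probability measure $\pi$ on $[0,\tau]^2\times[-\tau/\varepsilon,\tau/\varepsilon]$ and a
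density $Q$ such that, whenever $\|v\|\le\varepsilon$,
\[
\chi^2\Big(\int q_{v,\zeta}\,d\pi(\zeta),\ Q\Big)\le
C\|v\|^2\Big(1+\frac{\log(1/\varepsilon)}{\log(1/\tau)}\Big)^{-1/2}.
\]
The ratio is read as zero if $\tau=0$.
\end{lemma}

We apply the lemma with $\varepsilon=c_2\sqrt{r_*}$ and $\tau=c_3\omega n^{-3\alpha}$.
The small constant $c_3$ is fixed first and $c_2$ afterwards; no implicit constant
depends on $c_2$. By \eqref{rstar}, $\log(1/\varepsilon)\ge\frac14\log\{1/r(n)\}$. Also
$\log(1/\tau)\lesssim\log(en^\alpha/\omega)$. The divergence in Lemma \ref{mix} is
therefore $O(\varepsilon^2/\sqrt\kappa)$.

\paragraph{Step 1. The hyperplanes.}
Put $m=n/\sqrt\kappa$. We construct a set $\cV$ of at least two functions
$v:[0,1]\to\R^{p-1}$, each with at most $s-1$ nonzero coordinates, such that
\begin{equation}\label{pack}
\sup_u\|v(u)\|\le\varepsilon,\qquad
\|v-\tilde v\|_{L_2}\gtrsim\varepsilon\ \ (v\ne\tilde v),\qquad
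\log|\cV|\gtrsim mr_* .
\end{equation}
Each $v$ will also be $Cn\varepsilon$-Lipschitz and satisfy the inequalities of (C3)
with $Cc_2H$ in place of $H$.

We use the Varshamov--Gilbert bounds \citep[Lemmas 4.7 and 4.10]{Mas07} in the
following form. For $1\le j\le j'$, there are at least
$\max[2,\exp\{cj\log(ej'/j)\}]$ vectors in $\{-1,0,1\}^{j'}$ with exactly $j$ nonzero
entries and mutual Hamming distances at least $cj$.

If the first term of $r(m)$ is at least the second, take $j=s-1$ and $j'=p-1$. Let
$\cV$ consist of these vectors, rescaled to norm $\varepsilon$ and viewed as constant
functions.

Otherwise $H^2m/s\ge1$. Put $L=\lceil(H^2m/s)^{1/(2d+1)}\rceil\le n$, so that
$r_*\asymp sL/m\asymp H^2L^{-2d}$. Fix a nonzero smooth function
$\varphi:\R\to[0,1]$ supported in $(0,1)$, and take
\[
v(u)=\frac{\varepsilon}{\sqrt{s-1}}\sum_{l=1}^L\varphi(Lu-l+1)\,z_l .
\]
Here $z_l\in\{-1,1\}^{s-1}$ is padded with zeros, and $(z_1,\dots,z_L)$ ranges over
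the above set with $j=j'=(s-1)L$. Then \eqref{pack} holds, and the smoothness claims
follow from $\varepsilon L^d\lesssim c_2H$.

\paragraph{Step 2. The nuisance functions.}
As in \citet{WBCL08}, we use a random function whose values at the design points
are independent. Let $U$ be uniform and divide $[0,1]$ into $100n^2$ equal cells.
Choose a $Cn^3$-Lipschitz function $\chi:[0,1]\to[0,1]$ that vanishes at the cell
endpoints and equals one outside a set of measure $1/(100n)$. Draw $\zeta_l$
independently from $\pi$ and put $\zeta(u)=\chi(u)\zeta_l$ on cell $l$. Let
$P_{v,\zeta}$ be the model in which class $y$ has density $q_{v(u),\zeta(u)}(yx)$ at
exposure $u$.

For every realization, $u\mapsto(\lambda(u),t(u),a(u)v(u))$ has norm $O(\tau)$ and is
$C\tau n^3$-Lipschitz. Its increments are thus at most
\[
C\tau\min(1,n^3|u-u'|)\le Cc_3\,\omega|u-u'|^\alpha ,
\]
with $C$ independent of $c_3$. For small $c_2$ and $c_3$, every $P_{v,\zeta}$ therefore
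belongs to $\mathcal F$, with $w=(0,1,v^\top)^\top/\sqrt{1+\|v\|^2}$. It has no latent
variable.

Let $P_v$ be the law of $(X,U,Y)$ under which class $y$ has density
$\int q_{v(u),\zeta}(yx)\,d\pi(\zeta)$ at exposure $u$. With probability at least
$1-1/200-1/100$, the $U_i$ lie in distinct cells and satisfy $\chi(U_i)=1$. Given
such exposures, the sample has the same law under the mixture
$\E_\zeta P_{v,\zeta}^{\otimes n}$ as under $P_v^{\otimes n}$. Hence
\begin{equation}\label{tv}
\mathrm{TV}\big(\E_\zeta P_{v,\zeta}^{\otimes n},\ P_v^{\otimes n}\big)\le1/50 .
\end{equation}

\paragraph{Step 3. Separation of the excess risks.}
We claim that, for every rule $\psi$, all distinct $v,\tilde v\in\cV$ and all
realizations $\zeta,\tilde\zeta$,
\begin{equation}\label{sep}
\cE_{v,\zeta}(\psi)+\cE_{\tilde v,\tilde\zeta}(\psi)\ge2c_4\varepsilon^2
\end{equation}
for a constant $c_4>0$. Fix $u$. The conditional excess risk in the first model is
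\[
\frac12\int\mathbf 1\{\psi\ne\sign S\}\,|q(x)-q(-x)|\,dx,\qquad q=q_{v(u),\zeta(u)} .
\]
Split $x'$ into its component $x''$ in the span of $v(u)$ and $\tilde v(u)$, and an
orthogonal component. In both models the latter is an independent standard normal
vector. On the set $|x_1|\le1$, $\|x''\|\le1$, formulas \eqref{family} and \eqref{lr}
show that $|q(x)-q(-x)|$ is at least $c|S|$ times the density of that vector. The
same holds in the second model with $\tilde S=x_1+\tilde v(u)^\top x'$.

Where $S\tilde S<0$, the rule $\psi$ disagrees with one of the two Bayes rules. So the
two conditional excess risks sum to at least
\[
c\int_{\|x''\|\le1}\int_{S\tilde S<0}\min(|S|,|\tilde S|)\,dx_1\,dx''
=\frac c4\int_{\|x''\|\le1}\big[\{v(u)-\tilde v(u)\}^\top x''\big]^2dx''
\gtrsim\|v(u)-\tilde v(u)\|^2 .
\]
The last step uses that $x''$ has dimension at most two. Integrating over $u$ proves
\eqref{sep}.

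\paragraph{Step 4. Fano's inequality.}
Let $P_0$ be defined like $P_v$, with class densities $Q(yx)$. By Lemma \ref{mix} and
\eqref{pack}, for small $c_2$,
\[
\mathrm{KL}(P_v^{\otimes n},P_0^{\otimes n})\le Cn\varepsilon^2/\sqrt\kappa
=Cc_2^2\,mr_*\le\tfrac16\log|\cV| .
\]
For any classifier $\widetilde\psi$, the events
$\mathcal A_v=\{\inf_\zeta\cE_{v,\zeta}(\widetilde\psi)<c_4\varepsilon^2\}$ are disjoint by
\eqref{sep}. Let $\bar p$ and $\bar q\le1/|\cV|$ be the averages over $v$ of
$P_v^{\otimes n}(\mathcal A_v)$ and $P_0^{\otimes n}(\mathcal A_v)$. By data processing and
convexity, the Bernoulli divergence satisfies
$\mathrm{kl}(\bar p,\bar q)\le\frac16\log|\cV|$. Since
$\mathrm{kl}(3/4,1/j)>\frac16\log j$ for all integers $j\ge2$, we get $\bar p\le3/4$.

By \eqref{tv}, there are then $v$ and a realization $\zeta$ with
$P_{v,\zeta}^{\otimes n}(\mathcal A_v^c)\ge1/5$. In that model,
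$\E\,\cE(\widetilde\psi)\ge c_4c_2^2r_*/5$. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}\label{pf:adapt}
Constants now depend on $M$ and $\bar d$. As in Appendix \ref{pf:upper}, we may assume
$r(n)\le c_0$ and work on $\mathcal A$. The normalization does not involve the tuning
parameters, so all $O(\log^3n)$ candidates share $\cK(u)$ and $\theta^*$. One of them
is tuned as in Theorem \ref{thm:upper} and satisfies \eqref{final}; the higher
polynomial degree changes only the constants.

Condition on the first three parts of the sample. For a candidate $\theta$, put
$D_\theta=\|\theta-\theta^*\|_{L_2}$. By \eqref{loss},
\[
W_\theta:=\ell(\theta)-\ell(\theta^*)=\int_0^1G_z^\top\{\theta^*(U)-\theta(U)\}\,dz .
\]
Here $G_z$ is \eqref{G} at $\theta^*(U)+z\{\theta(U)-\theta^*(U)\}\in\cK(U)$, with order
$k_0$, $b_y=0$ and $\varsigma_y=1$. For large $C_2$, Proposition \ref{prop:ker} shows
that $\E W_\theta$ is within $O(1/n)$ of the excess risk in \eqref{equiv}. Together
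with Jensen's inequality, it also gives
$\E|W_\theta|^j\le j!\,C^jk_0^{(j-1)/2}D_\theta^2$ for $j\ge2$.

Put $\epsilon_x=\sqrt{k_0}\,(x+\log\log n)/n$. By Lemma \ref{bern} and a union bound,
with probability at least $1-2e^{-x}$ the validation averages $\bar W_\theta$ of all
candidates satisfy
$|\bar W_\theta-\E W_\theta|\lesssim D_\theta\sqrt{\epsilon_x}+\epsilon_x$. On this event,
\[
cD_\theta^2-C\epsilon_x\le\bar W_\theta\le CD_\theta^2+C\epsilon_x .
\]
The selected candidate $\widehat\theta$ minimizes $\bar W_\theta$, so
$D_{\widehat\theta}^2\lesssim\min_\theta D_\theta^2+\epsilon_x$. Integrating over $x$ and
applying \eqref{final} and \eqref{equiv} proves the theorem. \qed

\section{Deferred proof of Lemma \ref{mix}}\label{pf:mix}
All constants in this section are absolute. Put
$k=\lfloor\log(1/\varepsilon)/\{10\log(1/\tau)\}\rfloor$. It suffices to bound the
divergence by $C\|v\|^2/\sqrt{k+1}$.

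\paragraph{Step 1. First-order expansion.}
Let $\pi$ be any law with $\lambda,t\in[0,\tau_0]$, with mass at least $1/2$ at
$\zeta=0$, and with $1+|a|\le\Lambda$, where $\Lambda\varepsilon\le\tau_0$. Put
$Q=\int q_{0,\zeta}\,d\pi$, so that $Q(x)\ge\frac12f_0(x_1)\phi_{p-1}(x')$. For
$v\neq0$, let $z=v^\top x'$ and $\Omega=1+x_1^2+z^2/\|v\|^2$. By \eqref{family},
$q_{v,\zeta}=q_{0,\zeta}e^{\Psi}$ with
\[
\Psi=\underbrace{z\{1+\lambda+(a-2t)x_1\}}_{\Psi_1}
+\big(\tfrac12+a-t\big)z^2-\tfrac12(1+a)^2\|v\|^2(x_1+z)^2 .
\]
We have $|\Psi_1|\lesssim\Lambda\|v\|\Omega$ and
$|\Psi-\Psi_1|\lesssim\Lambda^2\|v\|^2\Omega$. Hence
\[
|e^\Psi-1-\Psi_1|\lesssim\Lambda^2\|v\|^2\Omega^2e^{C\tau_0\Omega}.
\]
Also $f_{\lambda,t}(x_1)\le2f_0(x_1)e^{|x_1|}$. Under the density $f_0\phi_{p-1}$, the
variables $x_1-1$ and $z/\|v\|$ are independent standard normals. So
$e^{2|x_1|}\Omega^4e^{2C\tau_0\Omega}$ has bounded expectation if $\tau_0$ is small.
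It follows that
\begin{equation}\label{chi}
\chi^2\Big(\int q_{v,\zeta}\,d\pi,\ Q\Big)\lesssim
\|v\|^2\int\frac{D^2}{f_0}+\Lambda^4\|v\|^4,\qquad
D(x)=\int\{1+\lambda+(a-2t)x\}f_{\lambda,t}(x)\,d\pi .
\end{equation}

If $k=0$, take $\pi$ to be the point mass at zero. Then $D=f_0$ and $\Lambda=1$, and
we are done. Assume now that $k\ge1$, and let $\Lambda=\tau^{-2k}$. The definition of
$k$ gives $\Lambda\le\varepsilon^{-1/5}$ and $\varepsilon\le\tau^{10}$. Thus
$\Lambda\varepsilon\le\tau$ and
$\Lambda^4\|v\|^2\le\varepsilon^{6/5}\lesssim k^{-1/2}$. It remains to find $\pi$ as above,
with $\lambda,t\le\tau$, such that $\int D^2/f_0\lesssim k^{-1/2}$.

\paragraph{Step 2. A narrow peak made of wide Gaussians.}
Let $T_{2k+1}$ be the Chebyshev polynomial, and define a polynomial $P$ of degree
$k$ by
\[
P(y^2)=(-1)^k\frac{T_{2k+1}(y)}{(2k+1)y}.
\]
Since $(-1)^kT_{2k+1}(\sin x)=\sin\{(2k+1)x\}$, we have $P(0)=1$ and
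$|P(y^2)|\le\min\{1,1/(2ky)\}$ for $0<y\le1$. For $y\ge1$, we have
$|P(y^2)|\le(4y^2)^k$. The absolute values of the coefficients of $P$ sum to
$|T_{2k+1}(\mathrm i)|/(2k+1)\le(1+\sqrt2)^{2k+1}/3\le6^k$.

Put $\vartheta=\tau/k$ and
\[
F(x)=P\Big(\frac{1-e^{-\vartheta x^2}}{64\tau}\Big)=\sum_{j=0}^k\gamma_je^{-j\vartheta x^2}.
\]
Then $\sum_j\gamma_j=1$ and $\sum_j|\gamma_j|\le6^k(32\tau)^{-k}\le\tau^{-k}$.

The argument of $P$ is always at most $x^2/(64k)$. If $x^2\le64k$, then
$\vartheta x^2\le1$, so the argument is at least $x^2/(128k)$ and
$F(x)^2\le\min\{1,32/(kx^2)\}$. If $x^2>64k$, then
$|F(x)|\le\{x^2/(16k)\}^k\le e^{x^2/16}$. Consequently,
\begin{equation}\label{peak}
\int F(x)^2e^{-x^2/4}\,dx\lesssim k^{-1/2}.
\end{equation}

\paragraph{Step 3. The mixing law.}
The function $\varrho(t)=\sum_j\gamma_j\mathbf 1\{t<j\vartheta\}$ satisfies
$|\varrho|\le\tau^{-k}$ and
\[
1-F(x)=x^2\int_0^\tau\varrho(t)e^{-tx^2}dt .
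\]
Define $\pi$ as follows. With probability $1-1/(2k)$, set $\zeta=0$. Otherwise draw
$t$ uniformly from $[0,\tau]$ and, independently, $\lambda$ uniformly from
$\{0,\vartheta\}$. Then put
\[
a=4k^2c_{\lambda,t}\,\varrho(t)\ \text{ if }\lambda=0,\qquad
a=-4k^2c_{\lambda,t}\,\varrho(t)\ \text{ if }\lambda=\vartheta .
\]
We have $1+|a|\le9k^2\tau^{-k}\le\Lambda\le\tau/\varepsilon$, as required. By direct
integration,
\[
x\int af_{\lambda,t}(x)\,d\pi
=\frac{x(1-e^{\vartheta x})}{\vartheta}f_0(x)\int_0^\tau\varrho(t)e^{-tx^2}dt
=-f_0(x)\,\frac{e^{\vartheta x}-1}{\vartheta x}\,\{1-F(x)\}.
\]
Moreover,
\[
\frac{e^{\vartheta x}-1}{\vartheta x}=1+O\Big(\frac{e^{2|x|}}k\Big),\qquad
\int(1+\lambda-2tx)f_{\lambda,t}(x)\,d\pi=f_0(x)\Big\{1+O\Big(\frac{e^{2|x|}}k\Big)\Big\}.
\]
The leading terms in $D$ cancel, which leaves
$|D(x)|\lesssim f_0(x)e^{2|x|}\{|F(x)|+1/k\}$. Since
$f_0(x)e^{4|x|}\lesssim e^{-x^2/4}$, the bound \eqref{peak} gives
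$\int D^2/f_0\lesssim k^{-1/2}$. Substituting this into \eqref{chi} completes the
proof. \qed

\end{document}
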